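# Non-Linear CNNs Fit the Dataset with Its Dominant Frequencies and So Prefer Texture to Shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pinson, Lenaerts and Ginis found that two-layer linear CNNs learn through a few dominant frequencies, and suggested that this is why CNNs rely on texture. We prove such a statement for non-linear CNNs, following gradient flow from a small random initialization to convergence. Each training image is the sum of a periodic texture and a shape with a spread-out spectrum. The shape may determine the label and may exceed the texture in energy by any fixed factor. A ReLU CNN nevertheless reaches zero loss through the texture: given the texture of one sample and the shape of another, it returns the label of the texture. This holds for two-layer networks with almost every family of textures, and for residual networks of any depth when one texture appears at generic offsets. The labels and the number of channels are arbitrary, and no constant depends on the image size. For smoothed ReLUs, when the harmonics of the dominant frequency are weak in the data, that frequency wins by any margin and suffices to fit any number of classes.

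---

Shown a cat with the skin of an elephant, a trained CNN tends to answer "elephant" (Geirhos et al., 2019). Pinson et al. (2023) proposed a mechanism. In a two-layer linear CNN the Fourier coefficients of the kernel compete during training, and the frequencies that dominate the dataset win. Textures have sparse spectra, so they should be favoured. That analysis assumes that the network is linear and that no frequency is shared between modes of the dataset. A non-linearity couples all frequencies, and it was left open whether the mechanism survives.

We show that it survives and becomes stronger. A non-linearity creates harmonics, and these make the features of different textures uniformly independent, whatever the weights (Sec. 2). A ReLU network first amplifies the texture, even when its initial features consist mostly of shape. It then fits every label with that texture, and the shape is never learned (Sec. 3). With a smooth activation and vanishing initialization, a single frequency is selected (Sec. 4). All proofs are in the appendices.

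Sparsity in the frequency domain is known for linear CNNs (Gunasekar et al., 2018), and Wen and Jacot (2024) find a frequency bottleneck in very deep CNNs of small norm. Complete descriptions of ReLU training mostly concern two layers and either orthogonal inputs (Boursier et al., 2022; Town et al., 2026) or a signal patch among orthogonal noise patches (Cao et al., 2022; Xiang and Chakraborty, 2026). Related preferences have been established for linear over non-linear features (Shah et al., 2020), for amplitudes over phases (Ricci et al., 2026), and for large Fourier coefficients in modular addition (Kunin et al., 2025). Şirin et al. (2026) observe shortcuts made of a few frequencies in experiments. We know of no earlier theorem that follows a non-linear CNN to convergence and decides between texture and shape.

## 1. Prerequisites

**Notation** Images are functions on $\mathbb Z_n^2$. A bar denotes the average over pixels, $\langle a,b\rangle=\overline{a\cdot b}$ and $\|a\|^2=\langle a,a\rangle$. We put

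$$\hat x(\omega)=\frac1{n^2}\sum_u x(u)e^{-2\pi \mathrm i\,\omega\cdot u/n},\qquad (k*x)(u)=\frac1{n^2}\sum_v k(v)x(u-v).$$

The *spectral peak* of $x$ is $[x]=\max_\omega|\hat x(\omega)|$. By Parseval's identity,

$$\|k*x\|\le \|k\|\,[x].\tag{1}$$

The dataset consists of $N$ real images $x_i$ with one-hot labels $y_i\in\mathbb R^p$. The average over samples is $\mathbb E_i$, and $h_+=\max(h,0)$.

**Architecture and assumptions** The network has $m\ge1$ channels, $L\ge0$ residual blocks and no biases:

$$h^0=k*x,\qquad h^l=h^{l-1}+U^l\circledast\sigma\big(V^l\circledast\sigma(h^{l-1})\big),\qquad z=\sigma(h^L),\qquad f(x)=\overline{Wz}.\tag{2}$$

The first kernel $k:\mathbb Z_n^2\to\mathbb R^m$ has the size of the image, and $W:\mathbb Z_n^2\to\mathbb R^{p\times m}$ is a fully connected layer. The blocks use local circular convolutions, $(V\circledast h)(u)=\sum_{v\in D}V_v\,h(u-v)$, with $m\times m$ matrices $V_v$ and a fixed window $D$, for instance $3\times3$. For $L=0$, $m=1$ and linear $\sigma$, this is the network of Pinson et al.

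**Activation functions** The activation is either the ReLU, for which we set $\tau=0$, or a *rounded ReLU* $\sigma(h)=\tau\phi(h/\tau)$ with $\tau>0$. Here $\phi$ is GELU, SiLU, or softplus minus $\log2$.

**Gradient flow** Let $r_i=y_i-f(x_i)$, $\|r\|^2=\mathbb E_i|r_i|^2$ and $\mathcal L=\frac12\|r\|^2$. All weights $\xi=(k,W,U,V)$ follow the gradient flow of $\mathcal L$ for the norm

$$\|\xi\|^2=\|k\|^2+\|W\|^2+|U|^2+|V|^2.$$

In terms of the usual weights $k/n^2$ and $W/n^2$, the two layers with fan-in of order $n^2$ have learning rate $1/n^2$. For $L=0$ this only changes the unit of time.

For the ReLU, a gradient flow is any absolutely continuous solution of $\dot\xi\in-\partial\mathcal L(\xi)$, where $\partial$ is the Clarke subdifferential. We use two standard facts, valid at almost every time. First, $\dot{\mathcal L}=-\|\dot\xi\|^2$, because $\mathcal L$ is locally Lipschitz and semialgebraic (Davis et al., 2020). Second, $-\dot\xi$ is a convex combination of backpropagated gradients in which $\sigma'(0)\in[0,1]$ (Clarke, 1983).

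## 2. Structure of the Dataset and of the Network

### 2.1 Textures and Shapes

Fix $d\in\{1,2\}$ and a finite non-empty set $\Omega=-\Omega\subset\mathbb Z^d\setminus\{0\}$. Let $\mathcal T$ be the space of real trigonometric polynomials on $\mathbb T^d=(\mathbb R/\mathbb Z)^d$ with spectrum in $\Omega$. We call its elements *patterns*.

Let $\vartheta$ be a homomorphism from $\mathbb Z_n^2$ onto the grid $(q^{-1}\mathbb Z/\mathbb Z)^d$. It turns a pattern $T_i$ into a *texture* $a_i=T_i\circ\vartheta$. For example, $\vartheta(u)=u/q$ with $q\mid n$ gives a tiling of period $q$. The map $\vartheta(u)=\omega\cdot u/n$ gives stripes, with $q$ the order of $\omega$ in $\mathbb Z_n^2$. We always take $q$ so large that $\Omega$ corresponds to distinct non-zero image frequencies. The projection onto these *texture frequencies* is $P$.

We treat two cases.

**(A) One texture, any depth.** Here $T_i=b_i\,T(\cdot+v_i)$, where $T$ has spectrum exactly $\Omega$ and the contrasts $b_i$ are positive. The coordinates of the offsets $v_i$, together with $1$, are linearly independent over $\mathbb Q$. Almost all offsets qualify.

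**(B) Generic textures, $L=0$.** For every non-empty symmetric $\Omega'\subset\Omega$, any $\min(N,|\Omega'|)$ of the $T_i$ are linearly independent after projection onto the frequencies $\Omega'$. Almost every element of $\mathcal T^N$ qualifies.

In both cases every $T_i$ contains every frequency of $\Omega$, so all frequencies are shared by all classes.

A *shape* is any image $s$ with a small spectral peak. An image supported on a fraction $\alpha$ of the pixels has $[s]\le\overline{|s|}\le\sqrt\alpha\,\|s\|$. Outlines and small objects of a given energy are therefore shapes at high resolution.

### 2.2 Harmonics Make the Features Independent

The ReLU network can be run on the torus. The first layer multiplies the Fourier coefficients of $T_i$ by the corresponding coefficients of $k$, and a tap $v\in D$ acts as the shift by $\vartheta(v)$. Let $Z_i:\mathbb T^d\to\mathbb R^m$ be the resulting last hidden layer. The features of the texture $a_i$ are then exactly $Z_i\circ\vartheta$.

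**Proposition 1.** *In cases (A) and (B) there is $\lambda>0$ such that, for all weights, all $\vartheta$ and all $\alpha\in\mathbb R^N$,*

$$\Big\|\sum_i\alpha_iZ_i\Big\|_{L^2}\ \ge\ \lambda\,|\alpha|\,\max_i\|Z_i\|_{L^2}.\tag{3}$$

In a linear CNN these features span at most $|\Omega|$ dimensions. With a ReLU, one channel separates any number of samples. Because (3) holds for all weights, we will not need the network to stay near its initialization.

## 3. Texture Is Learned and Shape Is Not

We start from $W=0$ and $U=0$, as in Fixup (Zhang et al., 2019), and from any $V$ with $|V|\le S$. The initial kernel $k_0$ has independent $\mathcal N(0,\epsilon^2n^2)$ entries. Thus $k_0/n^2$ is the standard fan-in initialization multiplied by $\epsilon$, and $\mathbb E\|k_0*x\|^2=m\epsilon^2\|x\|^2$. At the start, the first layer weighs texture and shape by their energy.

**Theorem 2.** *Let $\sigma$ be the ReLU. Fix $L,m,D$, the labels, patterns satisfying (A) or (B), and numbers $S>0$ and $\delta\in(0,1)$. There are $\eta,C>0$ with the following property. Take any $n$ and $\vartheta$ with $1/q\le\eta$, any $\beta,\epsilon\in(0,\eta]$, and any images*

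$$x_i=a_i+s_i,\qquad \|s_i\|\le S,\qquad [s_i]\le\beta .$$

*With probability at least $1-\delta$ over $k_0$, every gradient flow has these properties.*

1. *It converges, along a path of length at most $C$, to a network $f$ with $f(x_i)=y_i$ for all $i$. After a time $t_0\le C\log(1/\epsilon)$, the loss is at most $e^{-(t-t_0)/C}$.*

2. *The final kernel satisfies $\|P(k-k_0)\|\ge1/C$ and $\|(1-P)(k-k_0)\|\le C\beta$.*

3. *For all images $x$ and $s$, $\ |f(x+s)-f(x)|\le C(\|k_0*s\|+[s])$. Moreover, for all $i$ and $j$,*

$$|f(a_i+s_j)-y_i|\le C(\epsilon+\beta),\qquad |f(s_j)|\le C(\epsilon+\beta).\tag{4}$$

Equation (4) describes the cue-conflict experiment: the texture decides, and a shape on its own produces almost no output. The bound $S$ is arbitrary, so the shapes may carry nearly all the energy and may separate the classes with a large margin. The admissible scale $\epsilon$ does not shrink as the images grow.

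Nothing in the theorem asks the texture to be informative. A faint watermark at a random offset is enough to prevent generalization.

**Corollary 3.** *Fix $L,m,D,N,S,\delta$ and a pattern $T\ne0$. There is $\eta>0$ such that the following holds when $1/q,\beta,\epsilon\le\eta$. Let $(s,y)$ have any distribution with $\|s\|\le S$ and $[s]\le\beta$. Let $x=s+T(\cdot+v)\circ\vartheta$, with $v$ uniform and independent of $(s,y)$. Train as above on $N$ independent samples. With probability at least $1-\delta$, the training loss tends to zero, while the root mean square test error is at least that of the best constant predictor minus $\delta$.*

**Comparison with fully connected networks** Suppose that the shapes are orthogonal to the textures and have the same Gram matrix. An orthogonal map then exchanges each $a_i$ with $s_i$ and fixes every $x_i$. Gradient training of a fully connected first layer with Gaussian initialization commutes with such maps (Ng, 2004). So $f(a_i+s_j)$ and $f(a_j+s_i)$ have the same distribution, and neither cue is preferred. The asymmetry in (4) comes from the convolution.

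## 4. Dominant Frequency Bias with a Single Winner

Theorem 2 needs the texture to exceed the other Fourier coefficients by a large factor. For a rounded ReLU and vanishing initialization, the competition is decided by any margin. Define the *score* of a frequency by

$$\mu(\omega)=\big|\mathbb E_i\,y_i\,\hat x_i(\omega)\big| .$$

Up to normalization, this is the norm of one Fourier column of the input-output correlation matrix.

**Theorem 4.** *Fix $L,m,D,\phi,S$, the labels, and $(X_1,\dots,X_N)\in\mathbb C^N$ outside a null set. There are $\eta,C>0$ with the following property.*

*Take any $n$ and any images whose score is maximal only at $\pm\omega_*$, with $\hat x_i(\omega_*)=X_i$. Let $q$ be the order of $\omega_*$, and let $\beta$ be the largest $|\hat x_i(j\omega_*)|$ with $j\not\equiv\pm1\pmod q$. Suppose that $\beta,1/q\le\eta$ and $0<\tau\le\eta$. Start the flow at $(0,0,0,V_0)+\epsilon\xi_0$, with $|V_0|\le S$. Then, for almost every $\xi_0$:*

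1. *For all small $\epsilon$ the flow converges to zero loss. As $\epsilon\to0$, its final weights converge to those of a network $f^\circ$ with $f^\circ(x_i)=y_i$ for all $i$.*

2. *The first kernel of $f^\circ$ contains only multiples of $\omega_*$, and its part outside $\pm\omega_*$ has norm at most $C\beta$. If $\beta=0$, every first-layer filter is a pure sinusoid and $f^\circ(x)$ depends only on $\hat x(\omega_*)$.*

3. *Shifted in time by $2\log(1/\epsilon)/\mu(\omega_*)$, the loss curves converge to one continuous curve that decreases from $\frac12$ to $0$.*

Frequencies that are not multiples of $\omega_*$ need only have a lower score. They may have much larger amplitudes, and they may determine the labels exactly. Taking $V_0=0$ makes all initial weights small. For $L=0$, a small $\tau$ is equivalent to using $\phi$ itself on images multiplied by $\tau^{-2}$.

A linear CNN that fits $p$ classes has rank $p$, so it needs at least $p/2$ pairs of frequencies. The non-linear network uses one pair and replaces the others by harmonics. By part 3, it also has only one plateau whose length diverges as $\epsilon\to0$.

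## 5. Discussion

In these models the preference for texture arises in two steps. By (1), a convolution amplifies an input according to its spectral peak, so the texture grows first. This is the mechanism that Pinson et al. identified. The non-linearity then lets the first frequencies to grow fit the whole training set, which leaves no error to drive the learning of anything else. Neither step favours low frequencies, since $\vartheta$ and $\omega_*$ are constrained only through $q$.

The results have several limits.

- The first kernel has full size, and there are no biases, normalization layers or pooling layers.
- The proofs use that one-hot labels are non-negative.
- The constant $\lambda$ comes from compactness, so the thresholds are not explicit and depend on $N$.
- Large filled silhouettes have large low-frequency coefficients and are not shapes in our sense.
- Deep networks with unrelated textures are not covered. There (3) can fail, because the blocks can silence one sample and keep another.

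The deep CNNs in which Pinson et al. observed successive stages have two fully connected layers and a local first kernel, so Theorem 4 does not contradict those experiments.

## Appendix A. Basic Estimates

Constants $c,C>0$ may change from line to line. They depend only on the quantities fixed at the start of the relevant theorem, and never on $n,\vartheta,\tau,\beta,\epsilon$ unless we say so. For images, $O(\cdot)$ refers to the norm $\|\cdot\|$.

Every $\sigma$ vanishes at $0$, is Lipschitz uniformly in $\tau$, and satisfies $|\sigma(h)-h_+|\le\tau$. Let $|U|,|V|\le R$. By induction over the layers, the map $h^0\mapsto z$ fixes $0$, is $C_R$-Lipschitz, and changes by at most $C_R\tau$ if $\sigma$ is replaced by the ReLU. If $J$ is the backpropagated Jacobian of $h^0\mapsto h^L$, then

$$\|h^L-h^0\|\le C_R|U|\,\|h^0\|,\qquad \|J-1\|\le C_R|U|.\tag{S1}$$

For every kernel $k_1$, the flow satisfies

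$$\dot W=\mathbb E_i\,r_iz_i^\top,\qquad \langle\dot k,k_1\rangle=\mathbb E_i\big\langle W^\top r_i,\ \sigma'(h_i^L)\odot J_i(k_1*x_i)\big\rangle .\tag{S2}$$

For the ReLU, the second right-hand side stands for a convex combination of such terms. All inequalities below pass to convex combinations. Backpropagation and (1) give, for any projection $Q$ onto a symmetric set of frequencies,

$$|(\dot U,\dot V)|\le C_R\|r\|\|W\|\max_i\|h_i^0\|,\qquad \|Q\dot k\|\le C_R\|r\|\|W\|\max_i[Qx_i].\tag{S3}$$

A Lipschitz function $F$ on $\mathbb T^d$ is uniformly close to the step function given by its grid values. Hence

$$\Big|\overline{F\circ\vartheta}-\int F\Big|+\Big|\,\|F\circ\vartheta\|-\|F\|_{L^2}\Big|\le C\,\mathrm{Lip}(F)/q.\tag{S4}$$

Throughout we write

$$\kappa=\|Pk\|,\qquad k'=(1-P)k,\qquad w=\|W\|,\qquad h_i=k*a_i,\qquad g=\tfrac12-\mathcal L .$$

Since $T_i$ contains every frequency of $\Omega$, we have $c\kappa\le\|h_i\|\le\max_u|h_i(u)|\le C\kappa$. Also,

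$$g=\mathbb E_i\,y_i\cdot f(x_i)-\tfrac12\mathbb E_i|f(x_i)|^2\le w\max_i\|z_i\|.\tag{S5}$$

## Appendix B. Proof of Proposition 1

**Proof overview:** The kinks of the features cannot cancel. Case (B) adapts a familiar argument for ReLU features (Du et al., 2019). In case (A), features can also concentrate near curves as the weights vary, and we handle kinks and concentration together. The statement is akin to the lower bounds for sparse convolutions of Walk et al. (2017).

It suffices to prove (3) in each channel, and then to square and sum.

### B.1 Case (B)

Here $Z_i=(H_i)_+$, where $H_i$ is $T_i$ filtered by the kernel. By homogeneity and compactness, it suffices to show that the $Z_i$ are linearly independent whenever the filter is non-zero on $\Omega$.

Let $\Omega'\subset\Omega$ be the support of the filter, and let $\mathcal T'$ be the corresponding space of patterns, of dimension $|\Omega'|$. The filter is invertible on $\mathcal T'$. So any $|\Omega'|$ or fewer of the $H_i$ are independent.

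Suppose that $\sum_i\alpha_i(H_i)_+=0$, and fix $j$. The set where no $H_i$ vanishes is open and dense. Split it into $O_+$ and $O_-$ according to the sign of $H_j$. Both parts are non-empty, since $H_j\neq0$ has mean zero. Their closures cover the connected torus, so they share a point $\theta_0$.

Choose $\theta_\pm\in O_\pm$ so near $\theta_0$ that every $H_i$ with $H_i(\theta_0)\ne0$ has the same sign at both. The sum of $\alpha_iH_i$ over $\{i:H_i(\theta_\pm)>0\}$ vanishes near $\theta_\pm$, hence everywhere. Subtracting the two sums gives

$$\sum_{i\in I}\pm\alpha_iH_i=0,$$

where $j\in I$ and every $H_i$ with $i\in I$ vanishes at $\theta_0$. These $H_i$ lie in a hyperplane of $\mathcal T'$. There are therefore fewer than $|\Omega'|$ of them, and they are independent. Hence $\alpha_j=0$.

### B.2 Case (A)

Say that $F$ has *complexity $B$* if there are non-zero $R_1,\dots,R_B\in\mathcal T$ such that $F$ equals an element of $\mathcal T$, called a *piece*, on each set where the $R_b$ have prescribed non-zero signs. Shifts preserve complexity, and linear combinations add complexities. The ReLU raises $B$ to at most $B+2^B$, as one sees by appending the non-zero pieces to the list.

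By equivariance and homogeneity, $Z_i=b_iF(\cdot+v_i)$. Here $F\ge0$ has a complexity $B$ that depends only on $L,m,|D|$. It thus suffices to show that

$$\inf\Big\|\sum_i\alpha_iF(\cdot+v_i)\Big\|_{L^2}>0,\tag{S6}$$

where the infimum is over $|\alpha|=1$ and over $F\ge0$ of complexity $B$ with $\|F\|_{L^2}=1$.

Suppose not. By compactness of the sphere, there are a unit vector $\alpha$ and such functions $F_l$ with

$$\sum_i\alpha_iF_l(\cdot+v_i)\to0\quad\text{in }L^2.\tag{S7}$$

Normalize the polynomials in the list of $F_l$, and pass to a subsequence along which they converge to non-zero $R_1,\dots,R_B$. Let $Y$ be the zero set of $R_1\cdots R_B$. Call a point *regular* if it has a neighbourhood on which $F_l$ converges in $L^2$ to an element of $\mathcal T$. Otherwise call it *singular*.

*All singular points lie in $Y$.* On a small ball around a point outside $Y$, the signs are eventually constant, so $F_l$ equals one piece. These pieces are bounded, because the $L^2$ norm on a ball is a norm on $\mathcal T$. There are finitely many sign patterns, so along a further subsequence all these pieces converge.

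*A singular point exists.* Otherwise the local limits agree on overlaps, and by analyticity they are a single $F\in\mathcal T$. By compactness, $F_l\to F$ in $L^2(\mathbb T^d)$. Then $F$ is non-negative, has norm one and has mean zero, which is impossible.

*Singular points propagate.* Fix $i$ with $\alpha_i\ne0$. By (S7),

$$F_l=-\sum_{j\ne i}\frac{\alpha_j}{\alpha_i}F_l(\cdot+v_j-v_i)+o(1).$$

So if $\theta$ is singular, then $\theta+v_j-v_i$ is singular for some $j\ne i$. We obtain a walk $\theta_0,\theta_1,\dots$ in $Y$ with steps of the form $v_j-v_i$. By rational independence and Kronecker's theorem, every non-empty sum of steps generates a dense subgroup of $\mathbb T^d$. In particular, the points of the walk are distinct.

For $d=1$ the set $Y$ is finite, a contradiction.

For $d=2$, embed $\mathbb T^2$ in $(\mathbb C^*)^2$. The zero set of the Laurent polynomial $R_1\cdots R_B$ is a union of finitely many irreducible curves, say $K$ of them. Among any $K+1$ consecutive points of the walk, two lie on the same curve, and their difference belongs to a fixed finite set of sums of steps. So there are a curve $\Gamma$ and a sum $e$ such that $\theta$ and $\theta+e$ lie in $\Gamma$ for infinitely many $\theta\in\mathbb T^2$.

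Irreducible curves with infinitely many common points coincide, so $\Gamma$ is invariant under translation by $e$. Then $\Gamma$ contains a dense subset of $\mathbb T^2$. This forces $R_1\cdots R_B=0$, a contradiction. ∎

## Appendix C. From a First Drop of the Loss to Zero Loss

The next lemma bounds the length of the path by the decrease of the residual, as in Oymak and Soltanolkotabi (2019). Because (3) is a relative bound, an arbitrarily small first drop is enough.

**Lemma 5.** *Assume (A) or (B). For all $g_0,R_0>0$ there are $\eta_0,C>0$ with the following property. Let $\tau,1/q\le\eta_0$. Suppose that at time $t_0$ we have $g\ge g_0$ and $\kappa,w,|U|,|V|\le R_0$. Suppose also that, for all $i$ and $t\ge t_0$,*

$$\|k(t)*(x_i-a_i)\|\le\eta_0\big(1+\|k(t)-k(t_0)\|\big).$$

*Then the path after $t_0$ has length at most $C$. On it, $\|r(t)\|\le e^{-(t-t_0)/C}$ and $\|\sum_i\alpha_iz_i\|\ge|\alpha|/C$ for all $\alpha\in\mathbb R^N$.*

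**Proof.** Let $\ell(t)$ be the length of the path since $t_0$. Put $b=\lambda g_0/(2\sqrt N)$ and $R=R_0e^{1/b}$.

While $\ell\le R$, Appendix A gives $\|z_i-Z_i\circ\vartheta\|\le C_R\eta_0$, and $\mathrm{Lip}(Z_i)\le C_R$. Since $g$ increases, (S5) gives $\max_i\|z_i\|\ge g_0/(R_0+\ell)$. By (3) and (S4),

$$\Big\|\sum_i\alpha_iz_i\Big\|\ge|\alpha|\Big(\frac{\lambda g_0}{R_0+\ell}-C_R\eta_0\Big)\ge\frac{\lambda g_0\,|\alpha|}{2(R_0+\ell)},$$

once $\eta_0$ is small in terms of $R$. Applying this to each row of $\dot W$ gives $\dot\ell\ge b\|r\|/(R_0+\ell)$. If $r$ vanishes, the flow stops. Until then,

$$-\frac{d}{dt}\|r\|=\frac{\dot\ell^{\,2}}{\|r\|}\ge\frac{b\,\dot\ell}{R_0+\ell}.$$

As $\|r(t_0)\|\le1$, integration gives $R_0+\ell\le R$. So $\ell$ never reaches $R$, and the estimates hold for all $t\ge t_0$. They also give $-\frac d{dt}\|r\|\ge(b/R)^2\|r\|$. ∎

## Appendix D. Proofs of Theorem 2 and Corollary 3

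**Proof overview:** By convexity of the ReLU, the texture slightly increases the norm of the class means of the initial features. An almost monotone quantity, similar to the normalized margin of Lyu and Li (2020), preserves this small advantage. Convexity then turns the advantage into growth of $\kappa$, until Lemma 5 applies.

### D.1 The Initial Advantage

Let $\zeta_i=k_0'*s_i$ and $\kappa_0=\|Pk_0\|$. Define

$$M_0=\big\|\mathbb E_i\,y_i(k_0*x_i)_+^\top\big\|,\qquad M'=\big\|\mathbb E_i\,y_i(\zeta_i)_+^\top\big\| .$$

**Lemma 6.** *There is a constant $\nu\in(0,\frac12)$ such that, if $\beta$ and $1/q$ are small, then with probability at least $1-\delta$,*

$$c\epsilon\le\kappa_0\le C\epsilon,\qquad |\hat k_0(0)|+\max_i\|k_0*s_i\|\le C\epsilon,\qquad M'\le(1-2\nu)M_0 .$$

**Proof.** By homogeneity take $\epsilon=1$. Then $k_0$ is a standard Gaussian vector for $\|\cdot\|$. The variable $\kappa_0^2$ is chi-squared with $m|\Omega|$ degrees of freedom. With Markov's inequality, this gives the first two claims with probability at least $1-\delta/2$.

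Condition on $Pk_0$ with $c\le\kappa_0\le C$. The part $k_0'$ is independent of it. Put

$$M=\big\|\mathbb E_i\,y_i(h_i+\zeta_i)_+^\top\big\|,$$

so that $|M-M_0|\le C\beta$. By (1), both $M$ and $M'$ are $\beta$-Lipschitz functions of $k_0'$. By the Gaussian Poincaré inequality, their variances are at most $\beta^2$.

We compare their second moments, one channel and one class $I$ at a time. The law of $(\zeta_i(u))_i$ does not depend on $u$. Inside the expectation we may therefore replace it by a single centred Gaussian vector $(G_i)_i$, whose entries have variance at most $S^2$. Since $\overline{h_i}=0$,

$$\Delta_i:=\overline{(h_i+G_i)_+}-(G_i)_+=\tfrac12\big(\overline{|h_i+G_i|}-|G_i|\big)\ge\max\big(0,\ \tfrac12\overline{|h_i|}-|G_i|\big).$$

Jensen's inequality over pixels gives

$$\overline{\Big(\sum_{i\in I}(h_i+G_i)_+\Big)^2}\ \ge\ \Big(\sum_{i\in I}(G_i)_+\Big)^2+\sum_{i\in I}\Delta_i^2 .$$

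In some channel, $\overline{|h_1|}\ge\|h_1\|^2/\max|h_1|\ge c$. In that channel $\mathbb E\Delta_1^2\ge c$. Summing over classes and channels gives $\mathbb EM^2\ge\mathbb EM'^2+c$.

Since $\mathbb EM^2\le C$, Chebyshev's inequality now gives $M_0\ge M'+c$ and $M_0\le C$ with probability at least $1-C\beta^2$. ∎

### D.2 The Texture Takes Over

Work on the event of Lemma 6, and let $\Lambda=2/\sqrt\nu$. We will choose a small $\rho>0$, and we assume $\beta,\epsilon\le\rho^2$. In Steps 1–4 the constants may depend on $\Lambda$ but not on $\rho$.

Let $t_0$ be the first time at which one of the following inequalities fails:

$$\kappa_0/2<\kappa<\rho,\qquad w<\Lambda\kappa,\qquad |(U,V-V(0))|<\rho,\qquad \|k'-k_0'\|<\kappa .\tag{S8}$$

They all hold at time $0$. The estimates below hold up to time $t_0$.

**Step 1: the features.** By (1), (S1) and (S8),

$$h_i^L=h_i+\zeta_i+O(\rho\kappa),\qquad \|\zeta_i\|+\|h_i^0\|+\|z_i\|\le C\kappa,\qquad |f(x_i)|\le Cw\kappa .\tag{S9}$$

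The image $\zeta_i$ has no texture frequency, and its mean is $O(\beta\epsilon)$. So in each channel and for each texture frequency $\omega$,

$$\overline{(h_i+\zeta_i)_+}=\tfrac12\overline{|h_i+\zeta_i|}+\tfrac12\overline{\zeta_i}\ \ge\ \tfrac12|\hat h_i(\omega)|-C\beta\kappa .$$

Hence, for small $\rho$, the entries of $\overline{z_i}$ sum to at least $c\kappa$.

Define $W^+=\int_0^t\mathbb E_i\,y_iz_i^\top dt'$. It has non-negative entries, and its norm is at least $c\int_0^t\kappa$. By (S2), $\dot W=\dot W^++O(\rho\kappa)$. Therefore

$$\|\dot W\|\ge c\kappa,\qquad \|W-W^+\|\le C\rho w,\qquad w>0\ \text{ for }t>0.\tag{S10}$$

At $t=0$ the first bound reads $M_0\ge c\kappa_0$.

**Step 2: exponential growth.** We have $\dot g=\|\dot\xi\|^2\ge c\kappa\|\dot\xi\|$. This gives both $\dot g\ge c\kappa^2$ and $\dot g\ge c\kappa|\dot\kappa|$. With (S5),

$$c(\kappa^2-\kappa_0^2)\le g\le C\kappa^2.\tag{S11}$$

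So $E=g+\kappa_0^2$ lies between $c\kappa^2$ and $C\kappa^2$. It satisfies $\dot E\ge cE$ and $\|\dot\xi\|\le C\dot E/\sqrt E$. It follows that $t_0\le C\log(1/\epsilon)$ and

$$\int_0^t\kappa\le C\kappa(t),\qquad \int_0^t\kappa^2\le C\kappa(t)^2,\qquad \int_0^t\|\dot\xi\|\le C\kappa(t).\tag{S12}$$

Now (S3) gives $|(U,V-V(0))|\le C\rho^2$ and $\|k'-k_0'\|\le C\beta\kappa$. The last two conditions of (S8) are therefore still strict at $t_0$.

**Step 3: the advantage persists.** For $t>0$ let $\gamma=g/w>0$. As $t\to0$, we have $W=t\,\mathbb E_i\,y_iz_i(0)^\top+o(t)$, so $\gamma\to M_0$.

By (S2), $w\dot w=g-\frac12\mathbb E_i|f(x_i)|^2$. Thus $\dot w=\gamma-\chi$, where $0\le\chi\le Cw\kappa^2$. Since $\dot g\ge\dot w^2$,

$$w\dot\gamma=\dot g-\gamma\dot w\ \ge\ -\chi\dot w\ \ge\ -\chi\gamma .$$

So $\dot\gamma\ge-C\kappa^2\gamma$, and (S12) gives the first of the bounds

$$\gamma\ge e^{-C\rho^2}M_0,\qquad \gamma\ge c\kappa.\tag{S13}$$

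If $\kappa\le2\kappa_0$, the second follows from the first. Otherwise it follows from (S11) and $w\le\Lambda\kappa$.

**Step 4: the texture grows.** Apply (S2) with $k_1=Pk$. By (S1) and (S9),

$$J_i(Pk*x_i)=h_i^L-\zeta_i+O(\rho\kappa).$$

Replacing $r_i$ by $y_i$ and $W$ by $W^+$ costs $O(\rho w\kappa)$. Hence

$$\kappa\dot\kappa\ge\mathbb E_i\big\langle (W^+)^\top y_i,\ \sigma'(h_i^L)\odot(h_i^L-\zeta_i)\big\rangle-C\rho w\kappa .$$

The image $(W^+)^\top y_i$ is non-negative. By convexity, $\sigma'(h)(h-\zeta)\ge h_+-\zeta_+$ for every admissible slope $\sigma'(h)$. Using (S5), (S10) and $M'\le C\kappa$, we get

$$\kappa\dot\kappa\ \ge\ \langle W^+,\mathbb E_i\,y_iz_i^\top\rangle-\|W^+\|M'-C\rho w\kappa\ \ge\ w\,(\gamma-M'-C\rho\kappa).$$

By Lemma 6 and (S13), the last bracket is at least $\nu\gamma$ for small $\rho$. So $\kappa\dot\kappa\ge\nu w\gamma\ge\nu w\dot w$, and

$$\kappa^2\ge\kappa_0^2+\nu w^2.$$

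Thus $\kappa>\kappa_0/2$ and $w<\Lambda\kappa$ are still strict at $t_0$. The only remaining possibility is $\kappa(t_0)=\rho$. By (S11), $g(t_0)\ge c\rho^2$.

### D.3 Conclusion

Fix $\rho$. By (1) and (S12), for $t\ge t_0$,

$$\|k(t)*s_i\|\le C\epsilon+\beta\big(C+\|k(t)-k(t_0)\|\big).$$

For small $\eta$, Lemma 5 applies with $g_0=c\rho^2$. Together with (S12), it proves part 1.

The final $W$, $U$, $V$ and $k-k_0$ have norm at most $C$. So

$$|f(x+s)-f(x)|\le C\|k*s\|\le C(\|k_0*s\|+[s]).$$

With Lemma 6, $f(x_i)=y_i$ and $f(0)=0$, this proves part 3.

By (S12) and Lemma 5, $\int_0^\infty w\|r\|\,dt\le C$. Hence (S3) gives $\|k'-k_0'\|\le C\beta$. Finally, $1=|f(x_i)|\le C(\kappa+\epsilon+\beta)$ and $\kappa_0\le C\epsilon$. After decreasing $\eta$, this gives $\|P(k-k_0)\|\ge c$, which proves part 2. ∎

**Proof of Corollary 3.** The training offsets satisfy (A) almost surely. They affect the constants only through the infimum (S6). This infimum is almost surely positive, and it is measurable as an infimum of continuous functions of the offsets. There are finitely many labelings. So there are deterministic $\eta$ and $C$ for which the conclusions of Theorem 2 hold with probability at least $1-\delta/2$.

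By Markov's inequality, $\mathbb E_s\|k_0*s\|^2\le C\epsilon^2$ with probability at least $1-\delta/2$. On both events, a test image $x=s+a$ satisfies $\mathbb E|f(x)-f(a)|^2\le C(\epsilon+\beta)^2$. The value $f(a)$ is independent of the test label, so it predicts no better than the best constant. The triangle inequality completes the proof. ∎

## Appendix E. Proof of Theorem 4

**Proof overview:** Near the origin the network is a linear CNN, so it escapes along $\omega_*$. Translation symmetry confines the limiting trajectory to multiples of $\omega_*$. (On invariant sets created by symmetry, see Chen et al., 2023.) We show that this trajectory reaches zero loss, and that nearby trajectories do the same.

The null set consists of the $X$ for which some $X_i=0$, or $\mathbb E_i\,y_iX_i=0$, or the arguments of the $X_i$ and $2\pi$ are rationally dependent. Take $d=1$, $\Omega=\{\pm1\}$ and $\vartheta(u)=\omega_*\cdot u/n$. Then the textures $a_i=Px_i$ satisfy (A).

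### E.1 The Limiting Trajectory

This step follows Li et al. (2021). Its constants may depend on everything except $\epsilon$.

Measure $\xi$ from $(0,0,0,V_0)$. Since $\sigma'(0)=\frac12$, the flow has the form $\dot\xi=A\xi+O(\|\xi\|^2)$ with $A$ symmetric. The linear part leaves $U$ and $V$ fixed. In each channel it reads

$$\dot{\hat W}(\omega)=\tfrac12\hat k(\omega)\,\mathbb E_i\,y_i\hat x_i(\omega),\qquad \dot{\hat k}(\omega)=\tfrac12\big(\mathbb E_i\,y_i\hat x_i(\omega)\big)^*\,\hat W(\omega),$$

where the star is the conjugate transpose. Its non-zero eigenvalues are the non-zero numbers $\pm\mu(\omega)/2$.

Let $\mu_1=\mu(\omega_*)/2$, and let $\Pi$ be the projection onto the top eigenspace. In that space, $k$ and $W$ contain only $\pm\omega_*$ and have equal norms. For almost every $\xi_0$ we have $\Pi\xi_0\ne0$.

Shift time so that the trajectory $\xi_\epsilon$ starts at $-\log(1/\epsilon)/\mu_1$. Near the origin, $\frac d{dt}\|\xi\|\le\mu_1\|\xi\|+C\|\xi\|^2$. This gives $\|\xi_\epsilon(t)\|\le Ce^{\mu_1t}$ up to a time independent of $\epsilon$. By Duhamel's formula, every subsequential limit as $\epsilon\to0$ is a solution with

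$$\xi^\circ(t)=e^{\mu_1t}\,\Pi\xi_0+O(e^{2\mu_1t})\qquad(t\to-\infty).\tag{S14}$$

There is only one such solution. Indeed, the difference $\Delta$ of two of them satisfies $\frac d{dt}\|\Delta\|\le(\mu_1+Ce^{\mu_1t})\|\Delta\|$. So $\|\Delta(t)\|\le Ce^{\mu_1(t-t')}e^{2\mu_1t'}$, which tends to $0$ as $t'\to-\infty$. Solutions exist for all later times because $\mathcal L\ge0$. Hence $\xi_\epsilon\to\xi^\circ$ locally uniformly on $\mathbb R$.

Let $\mathcal S$ be the subspace in which $k$ and $W$ are invariant under translations by $\ker\vartheta$. Equivalently, they contain only multiples of $\omega_*$. On $\mathcal S$, all hidden layers and all backpropagated signals have this invariance, whatever the input. So $\mathcal S$ is preserved by the flow. Replacing $\xi_0$ by $\Pi\xi_0\in\mathcal S$ does not change $\xi^\circ$. Therefore $\xi^\circ$ lies in $\mathcal S$.

### E.2 The Limiting Trajectory Reaches Zero Loss

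Constants are again as in Appendix A. On $\mathcal S$ the flow is unchanged if $x_i$ is replaced by $a_i+s_i$, where $s_i$ is the part of $x_i$ on the other multiples of $\omega_*$. We have $[s_i]\le\beta$.

Define

$$\psi_1(h)=\sigma(h)-h/2,\qquad \psi_2(h)=h\sigma'(h)-\sigma(h).$$

For the three activations, both functions are even and non-negative. For GELU and SiLU this holds because $\phi(h)/h-\frac12$ is odd and increasing. For softplus it holds because $\phi(h)-h/2=\log\cosh(h/2)$ is even and convex. Both functions vanish at $0$. They are Lipschitz uniformly in $\tau$, since $\phi'$ and $h\phi''(h)$ are bounded.

On the circle, an even function of a sinusoid has half its period, so it has no component at the original frequency. By (S4),

$$\|P\psi_1(h_i)\|+\|P\psi_2(h_i)\|\le C\kappa/q.\tag{S15}$$

Let $\rho$ be small and $\beta,1/q\le\rho^2$. Consider the conditions (S8) with $\Lambda=2$, $\kappa_0=0$, $k_0'=0$ and $V_0$ in place of $V(0)$. By (S14) they hold near $t=-\infty$. Let $t_0$ be the first time at which one fails. Up to $t_0$, (S9) holds with $\zeta_i=0$, and

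$$\dot W=\tfrac12\mathbb E_i\,y_ih_i^\top+\mathbb E_i\,y_i\psi_1(h_i)^\top+O(\rho\kappa).\tag{S16}$$

The first term has norm $\mu_1\kappa$. Projecting with $P$ and using (S15) gives $\|\dot W\|\ge c\kappa$.

Step 2 of D.2 used only this bound, (S8), (S9) and Appendix A. It therefore applies with initial time $-\infty$. So $t_0$ is finite, (S11) and (S12) hold, and the last two conditions of (S8) remain strict. Also $\kappa>0$, because $0<g\le C\kappa^2$.

It remains to compare $w$ with $\kappa$. We have $J_i(Pk*x_i)=h_i^L+O(\rho\kappa)$, so (S2) gives

$$\kappa\dot\kappa-w\dot w=\big\langle W,\ \mathbb E_i\,y_i\psi_2(h_i)^\top\big\rangle+O(\rho\kappa^2).$$

Integrating (S16) with the help of (S12) writes $W$ as a sum of three terms:

- a sinusoid of norm at most $C\kappa$, which contributes $O(\kappa^2/q)$ by (S15);
- a non-negative image, whose contribution is non-negative;
- an error of norm $O(\rho\kappa)$.

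Hence $\kappa\dot\kappa-w\dot w\ge-C\rho\kappa^2$. By (S12), $w^2\le(1+C\rho)\kappa^2$, so $w<2\kappa$ remains strict. Therefore $\kappa(t_0)=\rho$ and $g(t_0)\ge c\rho^2$.

Fix $\rho$. Since $\|k*s_i\|\le\beta\|k'\|$, Lemma 5 applies for small $\eta$. So $\xi^\circ$ converges to a point $\xi^\circ_\infty\in\mathcal S$ with zero loss and linearly independent features. As in D.3, $\|k'\|\le C\beta$ there. With E.1, this proves parts 2 and 3, where $f^\circ$ is the network at $\xi_\infty^\circ$.

### E.3 Small Positive Initializations

The features remain independent in a ball around $\xi^\circ_\infty$ in the full weight space. In that ball $\|\dot\xi\|\ge b\|r\|$ for some $b>0$, and hence $-\frac d{dt}\|r\|\ge b\|\dot\xi\|$. So from any moment on, and for as long as it stays in the ball, a trajectory travels at most $\|r\|/b$.

Let $\delta'>0$ be less than half the radius. Choose $t$ with $\|\xi^\circ(t)-\xi_\infty^\circ\|<\delta'$ and $\|r(t)\|<b\delta'$. By E.1, both inequalities hold for $\xi_\epsilon(t)$ when $\epsilon$ is small. That trajectory then stays within $2\delta'$ of $\xi^\circ_\infty$, has finite length, and has an exponentially decaying loss. Since $\delta'$ is arbitrary, part 1 follows. ∎
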